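# The Price of Having No Common Time Index in Random Parallel Block Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strongly convex problems with condition number $\kappa$ that are solved by updating a random fraction $r\le 1/2$ of the blocks at each iteration. A block knows only the partial gradients that it has observed itself. The random parallel stochastic algorithm (RAPSA) works this way and, with exact gradients, contracts the mean square error by $1-\Theta(r/\kappa)$ per iteration. Accelerated methods reach $1-\Theta(r/\sqrt\kappa)$, but they use a time index shared by all blocks. We show that the optimal factor without such an index is $1-\Theta(r\kappa^{-2/3})$. The lower bound covers every update rule that is differentiable at rest, with any memory and any schedule, whose guarantee is uniform in the number of blocks and in the initial values of their counters. A momentum rule attains the bound on all smooth strongly convex objectives, and it tolerates sampling noise, delays and unknown selection rates. Finally, if the counters merely start together, a phased rule reaches any polynomially small error in $\tilde O(\kappa^{4/7}/r)$ iterations with high probability.

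## 1. Introduction

Many learning problems ask for the minimizer of an expected loss,
$$x^*:=\operatorname*{argmin}_x F(x),\qquad F(x):=\mathbb E_\theta[f(x,\theta)].\tag{1}$$
Here $F$ is $m$-strongly convex, its gradient is $M$-Lipschitz, and $\kappa:=M/m$. Mokhtari, Koppel and Ribeiro (2016) proposed RAPSA for instances with many samples and many features. The vector $x$ is split into $B$ blocks, and at each iteration a random fraction $r$ of them take a stochastic gradient step while the others stay unchanged.

That paper has two further aims. One is to speed up ill-conditioned problems by giving each block a memory of its own past. The other is to dispense with a common time index. It pursues the first aim with a block-wise quasi-Newton method, ARAPSA, but proves no improved dependence on $\kappa$. We ask how far the two aims are compatible.

Accelerated coordinate methods need only $O(\sqrt\kappa\log(1/\epsilon))$ passes over the blocks (Nesterov, 2012; Lee and Sidford, 2013; Fercoq and Richtárik, 2015). They have doubly stochastic versions (Shen et al., 2017) and versions with delays (Hannah et al., 2018). In all of them, momentum moves every block at every iteration. Efficient implementations postpone this motion and recover it from a global iteration counter. Even et al. (2021) replace the counter by synchronized physical clocks.

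Memory that changes only on activation has been studied for gossip, in the form of shift registers (Cao et al., 2006; Liu et al., 2013), and for totally asynchronous momentum under diagonal dominance (Pond et al., 2024). Everett and Paquette (2026) study momentum under sparse updates in high-dimensional models. We know of no published result that determines the best rate of such rules on general objectives. The lower bounds for coordinate methods (Hannah et al., 2018) and for oblivious linear methods (Arjevani and Shamir, 2016) do not distinguish the presence of a clock from its absence.

Our main result is that the absence of a clock costs a factor $\kappa^{1/6}$. We define block-local rules in Section 2 and give two algorithms in Sections 3 and 4. Section 5 proves the following.

- No smooth block-local rule has a clock-free rate better than $1-74r\kappa^{-2/3}$, even on least squares problems (Theorem 5). For time-invariant linear rules, two coupled blocks already force this order (Theorem 6).
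- One momentum vector per block attains this order on all smooth strongly convex objectives (Theorem 4).
- If all counters start at zero together, $\tilde O(\kappa^{4/7}/r)$ iterations suffice on all such objectives, with no later synchronization (Theorem 7).

## 2. Block-Local Rules

Write $x=[x_1;\dots;x_B]$. At iteration $t$ a random set $\mathcal I^t$ of blocks is selected, and $\xi_b^t$ is the indicator of $b\in\mathcal I^t$. A selected block observes its partial gradient and moves. The other blocks do not move and do not learn that an iteration has passed. For the lower bounds it suffices to consider scalar blocks and exact gradients.

**Definition 1.** A *smooth block-local rule* is a sequence of maps $\Psi_n:\mathbb R^n\to\mathbb R$, each of which vanishes at the origin and is differentiable there. A block whose counter starts at $n_b\ge0$, and which has since observed $g_1,\dots,g_j$, is located at
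$$x_b=x_b^0+\Psi_{n_b+j}(0,\dots,0,g_1,\dots,g_j).$$

This class contains RAPSA, heavy ball, Nesterov and Chebyshev recursions, restarts, and nested loops, with arbitrary schedules indexed by the block's own counter. It also contains coordinate-wise AdaGrad and Adam with a positive constant in the denominator. It does not contain ARAPSA, whose curvature ratios are not differentiable at the origin. A rule may depend on $m$, $M$ and $r$.

Without a common time index, the initial counters are unrelated. This leads to the following notion of rate.

**Definition 2.** Let the $\xi_b^t$ be independent with mean $r$. A rule has *clock-free rate* $\rho\in(0,1)$ if there is a finite $A$ such that
$$\mathbb E\|x^t-x^*\|^2\le A\rho^t\|x^0-x^*\|^2\tag{2}$$
for all $t$, $B$ and $x^0$, all initial counters, and all quadratics with Hessian spectrum in $[m,M]$.

The constant $A$ may depend arbitrarily on $m$, $M$ and $r$. RAPSA selects exactly $I=rB$ blocks uniformly at random. If (2) holds for that sampling, it also holds for independent sampling. To see this, append decoupled blocks that start at their optimum and let their number tend to infinity.

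## 3. RAPSA with Local Momentum

Each block stores a velocity $v_b$, normally initialized at zero. Given a stepsize $\gamma$, set
$$\eta=c(\gamma m)^{1/3},\qquad \beta=c(\gamma m)^{2/3},\qquad c=1/4000.\tag{3}$$
We have not optimized the numerical constants.

**Algorithm 1.** When block $b$ is selected, it obtains a stochastic partial gradient $\tilde g_b^t$ and performs
$$x_b^{t+1}=x_b^t+v_b^t-\gamma\tilde g_b^t,\qquad v_b^{t+1}=(1-\beta)v_b^t-\eta\gamma\tilde g_b^t.\tag{4}$$
Otherwise $x_b$ and $v_b$ are unchanged.

The usual heavy ball and Nesterov updates have this form with $\eta$ of order one. Here only a fraction of order $\kappa^{-1/3}$ of each gradient step enters the velocity.

The following heuristic, which the proofs do not use, explains the exponent. To remove an error of size one in $T$ passes, the blocks must make jumps of size $1/T$. They jump at different times, so the gradient fluctuates by $M/T$. Each block samples this fluctuation at its own random times, and averaging over $T$ passes reduces it only to $M/T^{3/2}$. The useful part of the gradient can be as small as $m$, so we need $T\gtrsim\kappa^{2/3}$.

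## 4. A Phased Rule for a Synchronized Start

Suppose now that every block is selected with probability $r$ and that all counters start at zero. After $T$ passes the counters differ by about $\sqrt T$, so the blocks can agree on phases slightly longer than that. We perform one accelerated proximal point step per phase (Güler, 1992; Lin et al., 2015) and use Algorithm 1 inside the phases.

**Algorithm 2.** Fix $\lambda\ge m$ and integers $n,J$, and let $s=\sqrt{m/(m+\lambda)}$. Start from $u^0=y^0=x^0$. Block $b$ runs (4) throughout with the gradient $\nabla_bF(x^t)+\lambda(x_b^t-y_b)$, where its center $y_b$ is initially $y_b^0$. For $k=0,\dots,J-1$:

1. When its counter reaches $(5k+4)rn$, it records $u_b^{k+1}=x_b$ and computes $y_b^{k+1}=u_b^{k+1}+\frac{1-s}{1+s}(u_b^{k+1}-u_b^k)$.
2. When its counter reaches $(5k+6)rn$, it changes its center to $y_b^{k+1}$.

The output is $u^J$.

## 5. Convergence Analysis

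Let $\mathcal F^t$ be the history before the draws of iteration $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. The letter $C$ denotes universal constants. The upper bounds use the following assumptions.

**Assumption 1.** $F$ is $m$-strongly convex and $\nabla F$ is $M$-Lipschitz. The blocks may have any dimensions.

**Assumption 2.** The sets $\mathcal I^t$ are identically distributed, $\mathcal I^t$ is independent of $\mathcal F^t$, and $r_b:=\mathbb P(b\in\mathcal I^t)\in[r,2r]$. For some $\Lambda\in[m,M]$ and all $x,h$,
$$\mathbb E F\big(x+[\xi_1^th_1;\dots;\xi_B^th_B]\big)\le F(x)+\sum_b r_b\Big(\langle\nabla_bF(x),h_b\rangle+\frac\Lambda2\|h_b\|^2\Big).\tag{5}$$

**Assumption 3.** Gradients are evaluated at an $\mathcal F^t$-measurable point $\hat x^t$ with $\hat x_b^t=x_b^{t-\tau_b^t}$, where $0\le\tau_b^t\le\min\{t,\Delta\}$ and $r\Delta\le1$.

**Assumption 4.** Given $\mathcal F^t$, the vector $\tilde g^t$ is independent of $\mathcal I^t$. Its mean $g^t:=\mathbb E_t\tilde g^t$ satisfies $\|g^t-\nabla F(\hat x^t)\|\le D$, and $\mathbb E_t\|\tilde g^t-g^t\|^2\le\sigma^2$.

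Inequality (5) is the expected separable overapproximation of Richtárik and Takáč (2016). It always holds with $\Lambda=M$. If one block is selected at a time, it holds with the largest block Lipschitz constant. Assumption 3 allows inconsistent reads and, as in Mokhtari et al. (2016), treats the selected blocks as independent of the point that was read. Mini-batch gradients have $D=0$. We allow a bias because the analysis of Algorithm 2 needs it.

### 5.1 Convergence of RAPSA with local momentum

We require
$$\gamma\Lambda\le 1/2,\qquad \gamma M\sqrt{r\Delta}\le 1/40.\tag{6}$$
In the next three statements, Assumptions 1–4 and (6) hold, and $F$ is replaced by $\gamma(F(\cdot+x^*)-F(x^*))$. This multiplies $m,M,\Lambda,\sigma,D$ by $\gamma$ and reduces to the case $\gamma=1$, $x^*=0$, $F(x^*)=0$. Put
$$\vartheta=r\beta/4,\qquad e^t=\hat x^t-x^t,\qquad \bar\sigma^2=\sigma^2+D^2/\beta .$$
The first lemma controls the effect of delays, and the second is a descent inequality.

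**Lemma 1.** $\mathbb E\|e^t\|^2\le24r\sum_{i=(t-\Delta)_+}^{t-1}\mathbb E\big[\|v^i\|^2+\|g^i\|^2+\sigma^2\big]$.

**Lemma 2.**
$$\mathbb E_tF(x^{t+1})\le(1-\vartheta)F(x^t)+r\Big[-\tfrac14\|g^t\|^2+\|v^t\|^2+\beta^2\|x^t\|^2+5M^2\|e^t\|^2+5\bar\sigma^2\Big].$$

*Proof.* See Appendix A.1 for both lemmas.

The friction $\beta$ is too weak to pay for the term $\|v^t\|^2$ in Lemma 2. We therefore give $F(x^t)$ only a weight of order $\eta$ in the Lyapunov function. The main weight goes to the value of $F$ at a running average of the iterates, which the algorithm never computes.

**Proposition 3.** There is an adapted process $W^t\ge\frac{cm}{64}(\|x^t\|^2+\|v^t/\beta\|^2)$ with $W^0\le C(F(x^0)+m\|v^0/\beta\|^2)$ and
$$\mathbb E_tW^{t+1}\le\Big(1-\frac\vartheta2\Big)W^t+r\eta\Big[-\frac{\beta^2}{32c^2}\|x^t\|^2-\Big(\frac1{2c}-48\Big)\|v^t\|^2+31\|g^t\|^2+7\|e^t\|^2+108\bar\sigma^2\Big].$$

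*Proof.* See Appendix A.2.

Combining these bounds and returning to the original units gives the rate.

**Theorem 4.** Under Assumptions 1–4 and (6), Algorithm 1 satisfies
$$\mathbb E\Big[\|x^t-x^*\|^2+\Big\|\frac{v^t}\beta\Big\|^2\Big]\le C\Big(1-\frac{r\beta}8\Big)^t\Big(\frac{F(x^0)-F(x^*)}m+\Big\|\frac{v^0}\beta\Big\|^2\Big)+C\,\frac{\beta\sigma^2+D^2}{m^2}.$$

*Proof.* See Appendix A.3.

With $\gamma=1/(2M)$, Algorithm 1 has clock-free rate $1-\Omega(r\kappa^{-2/3})$. With unbiased noise and $v^0=0$, choose the largest $\gamma$ that satisfies (6) and makes the last term at most $\epsilon/2$. The mean square error is then at most $\epsilon$ after
$$O\Big(\frac1r\Big(\kappa^{2/3}+\frac{\sigma^2}{m^2\epsilon}\Big)\log\Big(2+\frac{F(x^0)-F(x^*)}{m\epsilon}\Big)\Big)$$
iterations. This holds for delays as long as a full pass, and the probabilities $r_b$ need not be known.

### 5.2 Lower bounds

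The next theorem is our main result. It shows that neither longer memory nor any schedule improves the order in Theorem 4.

**Theorem 5.** Let $r\le1/2$ and $\kappa\ge7$. If a smooth block-local rule has clock-free rate $\rho$, then
$$1-\rho\le74\,r\,\kappa^{-2/3}.$$

*Proof.* See Appendix B.

When $r=1$, Nesterov's method is a block-local rule with rate $1-\Theta(\kappa^{-1/2})$. Updating a random half of the blocks therefore multiplies the best possible number of block updates per digit of accuracy by $\Theta(\kappa^{1/6})$. Mokhtari et al. (2016) observed that partial updates cost nothing per feature processed. Theorem 5 shows that this does not extend to accelerated smooth rules.

The proof uses a least squares problem on a large tree. An error in the time at which one block moves is picked up through an error in the time at which the next block observes. We compute the gain of this loop from the mean response alone and show that it must be less than one. Loop gain criteria of this kind are classical for time-invariant systems with multiplicative noise (Willems and Blankenship, 1971). The tree is what lets us treat arbitrary schedules.

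For time-invariant rules, a fixed number of blocks suffices, and the bound already holds at constant accuracy.

**Theorem 6.** Let $B\ge3$ and $\kappa\ge7$, and select $I=rB\le B/2$ blocks uniformly at each iteration. There are a quadratic with spectrum in $[m,M]$ and a point $x^0$ with the following property. Suppose that each block uses a rule $x_b=x_b^0-\sum_{i\le j}h^b_{j-i}g_i$, with arbitrary real coefficients.

1. If $\mathbb E\|x^t-x^*\|^2=O(\rho^t)$ with $\rho<1$, then $1-\rho\le18r\kappa^{-2/3}$.
2. If $\sup_t\mathbb E\|x^t\|^2<\infty$, then $\mathbb E\|x^t-x^*\|^2\ge\frac1{12}\|x^0-x^*\|^2$ for all $t\le\kappa^{2/3}/(15r)$.

*Proof.* See Appendix C.

### 5.3 Convergence of the phased rule

A synchronized start gives a smaller exponent at any polynomially small accuracy.

**Theorem 7.** Let Assumptions 1 and 2 hold with $r_b=r$, and let the gradients be exact and undelayed. Given $\epsilon,\delta\in(0,1)$, put $\mathcal L=\log(2B\kappa/(r\epsilon\delta))$. With the parameters in Appendix D, Algorithm 2 produces, with probability at least $1-\delta$, a point satisfying $\|u^J-x^*\|^2\le\epsilon\|x^0-x^*\|^2$ within
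$$O\Big(\frac1r\Big(\frac\Lambda m\Big)^{4/7}\mathcal L^3\Big)$$
iterations.

*Proof.* See Appendix D.

This does not conflict with Theorem 5. Algorithm 2 needs aligned initial counters, and its parameters depend on $B$ and $\epsilon$.

## 6. Conclusions

The optimal clock-free rate of smooth block-local rules is $1-\Theta(r\kappa^{-2/3})$. Local memory thus gains a factor $\kappa^{1/3}$ over RAPSA, and the remaining factor $\kappa^{1/6}$ is out of reach for this class. The lower bounds do not cover rules that are nondifferentiable at rest, which might encode messages in their moves. For a synchronized start we proved the exponent $4/7$, but we do not claim that it is optimal.

## Appendix A. Proofs Leading to Theorem 4

We use the normalization of Section 5.1 and omit the index $t$ where possible. By (3),
$$\beta\le\eta\le c,\qquad \beta/\eta=\eta/c,\qquad \beta^2/\eta=cm,\qquad \beta\eta=c^2m.\tag{7}$$

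### A.1 Proofs of Lemmas 1 and 2

Fix $b$ and let $a_i=\|x_b^{i+1}-x_b^i\|$. Then $\|e_b^t\|\le\sum_ia_i$, where $(t-\Delta)_+\le i<t$. Since $a_i$ vanishes unless $b$ is selected, $(\mathbb E_ia_i)^2\le2r\,\mathbb E_ia_i^2$. Splitting $a_i$ into its conditional mean and a martingale difference gives
$$\mathbb E\Big(\sum_ia_i\Big)^2\le2(2r\Delta+1)\sum_i\mathbb Ea_i^2\le6\sum_i\mathbb Ea_i^2.$$
Moreover, $\mathbb Ea_i^2\le4r\,\mathbb E[\|v_b^i\|^2+\|\tilde g_b^i\|^2]$. Summing over $b$ proves Lemma 1.

For Lemma 2, let $d=\nabla F(x)-g$, so that $\|d\|^2\le2M^2\|e\|^2+2D^2$. In each block,
$$\langle g_b+d_b,v_b-g_b\rangle\le\tfrac12\|v_b\|^2-\tfrac12\|g_b\|^2-\tfrac14\|v_b-g_b\|^2+\|d_b\|^2.$$
Apply (5) with $h=v-\tilde g$ and $\Lambda\le1/2$ to obtain
$$\mathbb E_tF(x^{t+1})\le F(x)+r\big[\|v\|^2-\tfrac12\|g\|^2+2\|d\|^2+\tfrac12\sigma^2\big].$$
By convexity,
$$\vartheta F(x)\le\vartheta\|g+d\|\|x\|\le r\big[\tfrac14\|g\|^2+\tfrac14\|d\|^2+\tfrac18\beta^2\|x\|^2\big].$$
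Adding the last two inequalities proves the lemma. ∎

### A.2 Proof of Proposition 3

Let $\alpha=8r\eta$, $y^0=x^0$ and $y^{t+1}=y^t+\alpha(\hat x^t-y^t)$. This average plays the role of a first-order Zames–Falb multiplier (see Lessard et al., 2016).

Fix a block and omit its index. Write $p=r_b$ and $k=p/(\alpha-p\beta)$. Then $k\beta\le k\eta\le1/3$ and $\alpha k=p(1+k\beta)$. Define
$$z=x+v/\beta,\qquad w=x-y-kv.$$
By (4), the increments of $z$, $v$ and $w$ are, respectively,
$$-\xi(1+\eta/\beta)\tilde g,\qquad-\xi(\beta v+\eta\tilde g),\qquad-\alpha w-\alpha e+(\xi-p)(1+k\beta)v-\xi(1-k\eta)\tilde g.$$
Let $Q_b=\frac12(a_1\|z\|^2+a_2\|v\|^2+a_3\|w\|^2)$, where
$$a_1=\frac{\vartheta\beta}{p(\beta+\eta)},\qquad a_2=\frac{(1+k\beta)(p-r/4)}{p\eta},\qquad a_3=\frac{\alpha-\vartheta}{p(1-k\eta)}.$$
These weights satisfy
$$\frac{cm}{16}\le a_1\le\frac{cm}4,\qquad \frac3{4\eta}\le a_2\le\frac4{3\eta},\qquad 0<a_3p\le12r\eta.\tag{8}$$
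Set $Q=\sum_bQ_b$ and $W=F(y)+Q$. The stated bounds on $W^t$ and $W^0$ follow from (7), (8) and $m\|x^0\|^2\le2F(x^0)$.

*The quadratic part.* Expand the three squares in $\mathbb E_tQ_b^{t+1}-(1-\vartheta)Q_b^t$. The first-order terms that contain $g$ add up to $-\langle g,o\rangle$, where
$$o:=\vartheta z+a_2p\eta\,v+(\alpha-\vartheta)w=\vartheta x+(\alpha-\vartheta)(x-y).\tag{9}$$
The second equality uses $a_2p\eta=(\alpha-\vartheta)k-\vartheta/\beta$. Put $\Gamma=\mathbb E_t\|\tilde g_b\|^2$. The remaining terms from $z$ are at most
$$\vartheta a_1\big(\|x\|^2+\|v/\beta\|^2\big)+\frac\vartheta2\Big(1+\frac\eta\beta\Big)\Gamma\le\frac{c\vartheta m}4\|x\|^2+\frac{r\beta}{16\eta}\|v\|^2+\frac{r\eta}4\Gamma .$$
Those from $v$ are at most
$$a_2p\beta\big(\tfrac18-1+\beta\big)\|v\|^2+a_2p\eta^2\Gamma\le-\frac{9r\beta}{16\eta}\|v\|^2+\frac{8r\eta}3\Gamma .$$
For $w$, use $-\langle w,e\rangle\le\frac12(\|w\|^2+\|e\|^2)$, and bound the squared increment by four times the sum of the squares of its four terms. The remaining terms are at most
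$$a_3\Big[\Big(\frac{\vartheta-\alpha}2+2\alpha^2\Big)\|w\|^2+\Big(\frac\alpha2+2\alpha^2\Big)\|e\|^2+4p\|v\|^2+2p\Gamma\Big]\le r\eta\big(\|e\|^2+48\|v\|^2+24\Gamma\big).$$
From now on the symbols denote full vectors. Summing over the blocks gives
$$\mathbb E_tQ^{t+1}\le(1-\vartheta)Q-\langle g,o\rangle+\frac{c\vartheta m}4\|x\|^2+r\eta\Big[\Big(48-\frac1{2c}\Big)\|v\|^2+\|e\|^2+27(\|g\|^2+\sigma^2)\Big].\tag{10}$$

*The function value.* Convexity and strong convexity give
$$\begin{aligned}F(y^{t+1})-(1-\vartheta)F(y)&\le\vartheta F(\hat x)+(\alpha-\vartheta)\big(F(\hat x)-F(y)\big)\\&\le\langle\nabla F(\hat x),o+\alpha e\rangle-\frac{\vartheta m}2\|\hat x\|^2\\&\le\langle g,o\rangle+D\|o\|-\frac{\vartheta m}4\|x\|^2+r\eta\big[4\|g\|^2+6\|e\|^2+16D^2\big].\end{aligned}\tag{11}$$
The last step uses $\|\hat x\|^2\ge\frac12\|x\|^2-\|e\|^2$ and Young's inequality.

In every block, $\vartheta^2/a_1+a_2p^2\eta^2+(\alpha-\vartheta)^2/a_3\le23r^2\eta$. Cauchy–Schwarz in (9) therefore gives $\|o\|^2\le46r^2\eta Q$, and so
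$$D\|o\|\le\frac\vartheta2Q+92r\eta D^2/\beta.$$
Add (10) and (11). The terms $\langle g,o\rangle$ cancel, and the coefficient of $\|x\|^2$ is at most $-\vartheta m/8=-r\eta\beta^2/(32c^2)$. ∎

### A.3 Proof of Theorem 4

Let $V^t=W^t+1600\eta F(x^t)$ and $q=1-\vartheta/2$. Lemma 2 and Proposition 3, with $c=1/4000$, yield
$$\mathbb EV^{t+1}\le q\,\mathbb EV^t+r\eta\,\mathbb E\big[-352\|v^t\|^2-369\|g^t\|^2+(7+8000M^2)\|e^t\|^2+C\bar\sigma^2\big].$$
Multiply by $q^{-t-1}$ and sum over $t<T$. Since $q^\Delta\ge1-\beta/8$, Lemma 1 bounds the weighted sum of $\mathbb E\|e^t\|^2$ by $25r\Delta$ times the weighted sum of $\mathbb E[\|v^t\|^2+\|g^t\|^2+\sigma^2]$. By (6) and $r\Delta\le1$,
$$25r\Delta(7+8000M^2)\le300.$$
The terms in $v$ and $g$ are thus nonpositive in total, and
$$\mathbb EV^T\le q^TV^0+C\frac\eta\beta\bar\sigma^2=q^TV^0+\frac{C}{cm}(\beta\sigma^2+D^2).$$
Apply the bounds on $W^T$ and $W^0$, and undo the normalization. ∎

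## Appendix B. Proofs Leading to Theorem 5

Rescale the objectives, and the rule with them, so that $M=m+3$. Then $m=3/(\kappa-1)\le1/2$.

### B.1 Reduction to stationary random kernels

A *kernel* is an array $h=(h_{j,i})_{1\le i\le j}$. A block that uses it is located at $x_b^0-\sum_{i\le j}h_{j,i}g_i$ after $j$ selections. The shift of $h$ by $n$ is $h^{(n)}=(h_{n+j,n+i})_{1\le i\le j}$.

**Lemma 8.** There is a shift-invariant law $\pi$ on kernels, under which each entry is bounded, such that (2) holds when the blocks draw independent kernels from $\pi$.

*Proof.* Fix the Hessian, $t$ and the selections. Then $x^t-x^0$ is a function of $\nabla F(x^0)$ that is differentiable at zero. By the chain rule, its derivative is the trajectory produced by the kernel $h_{j,i}=-\partial_i\Psi_j(0)$, shifted in each block by its initial counter. There are finitely many selection patterns. Scaling $x^0-x^*$ to zero therefore shows that (2) holds whenever each block uses some shift of $h$.

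Take $B=1$, $x^0=0$, $F=\lambda x^2/2+x$ and the kernel $h^{(n)}$. With probability $r^j$ the block is selected in each of the first $j$ iterations. On this event $x^j$ is a polynomial in $\lambda$ of degree less than $j$, and (2) bounds it on $[m,M]$ uniformly in $n$. Its value at $\lambda=0$, which is $-\sum_{i\le j}h_{n+j,n+i}$, is therefore bounded uniformly in $n$. Subtracting the same sum for $(n+1,j-1)$ bounds $h_{n+j,n+1}$ uniformly in $n$.

The shifts of $h$ thus have compact closure in the product topology. Any weak limit point $\pi$ of the uniform laws on $h^{(0)},\dots,h^{(N)}$ is shift invariant. By continuity, (2) holds for every assignment of kernels from the closure, and hence on average. ∎

We regard a trajectory as a vector indexed by $t\ge0$. Let $\mathbf 1$ be the constant vector, let $e_t$ be the unit vectors, and put $(\partial x)(t)=x(t+1)-x(t)$. We identify a lower triangular Toeplitz matrix $X$ with the power series $X(\zeta)=\sum_jX_j\zeta^j$.

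Consider a block with kernel $h\sim\pi$, indicators $\xi^t$, counter $N_t=\sum_{i<t}\xi^i$ and initial value zero. Its trajectory is $-Kg$, where $g$ is the trajectory of its partial gradient and
$$K(t,s)=\xi^s\,h_{N_t,\,N_s+1}\quad(s<t),\qquad K(t,s)=0\quad(s\ge t).$$
An entry with $\xi^s=0$ is read as zero. For a deterministic lower triangular Toeplitz matrix $\Sigma$, let
$$G[\Sigma]=(1+K\Sigma)^{-1}K=K(1+\Sigma K)^{-1}.$$
This matrix has three properties.

- **(P1)** Row $t$ depends only on $h$ and $\xi^0,\dots,\xi^{t-1}$. Rows $t$ and $t+1$ coincide if $\xi^t=0$.
- **(P2)** Column $s$ is independent of $(\xi^0,\dots,\xi^{s-1})$. It vanishes if $\xi^s=0$.
- **(P3)** $\mathbb EG[\Sigma]$ is Toeplitz with zero diagonal.

Property (P1) and the vanishing in (P2) are inherited from $K$. For the rest, note that by triangularity the entry $(s+j,s)$ is a function of $h^{(N_s)}$ and $\xi^s,\dots,\xi^{s+j-1}$, and this function does not depend on $s$. Conditionally on all the indicators, $h^{(N_s)}$ has law $\pi$.

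Now define
$$\Sigma^{[0]}=m,\qquad\Sigma^{[i+1]}=m+\tfrac12\big(1+\mathbb EG[\Sigma^{[i]}]\big)^{-1}.\tag{12}$$
The coefficient of order $j$ in $\Sigma^{[i+1]}$ involves only coefficients of $\Sigma^{[i]}$ of lower order. Hence the coefficient of order $j$ in $\Sigma^{[i]}$ is the same for all $i>j$. Let $\Sigma$ be the limit, and set
$$\bar G=\mathbb EG[\Sigma],\qquad S=(1+\bar G)^{-1}.$$

### B.2 The least squares problem

**Lemma 9.** We have $|\bar G_t|=O(\rho^{t/2})$ and $\bar G(1)\ge1/(2m)$. If $G^0,G^1,\dots$ are independent copies of $G[\Sigma]$, then for every $t$,
$$\sum_{n\ge0}2^{-n}\,\mathbb E\big[(\partial\,G^nSG^{n-1}\cdots SG^0\mathbf 1)(t)^2\big]\le4A\rho^t/m^2.\tag{13}$$

*Proof.* Arrange scalar blocks in a tree of depth $d$ with root $o$. Each block above the bottom level is the parent of $k$ groups. Each group $\nu$ consists of that parent and $2k$ new blocks on the next level. Let $x^0=0$ and
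$$F(x)=x_o+\frac m2\|x\|^2+\frac12\sum_\nu y_\nu^2,\qquad y_\nu=\frac1{\sqrt{2k}}\sum_{b\in\nu}x_b.$$
In the map $x\mapsto y$, the contribution of the children has norm $1$ and that of the parents has norm $1/\sqrt2$. Since $(1+1/\sqrt2)^2<3$, the Hessian has spectrum in $[m,M]$. Also $\|x^*\|\le1/m$.

We eliminate trajectories from the leaves upward, as in the cavity recursion for Green's functions on trees (Abou-Chacra et al., 1973). Define
$$S_\nu=\Big(1+\frac1{2k}\sum_{b'\text{ child in }\nu}G_{b'}\Big)^{-1},\qquad\Sigma_b=m+\frac1{2k}\sum_{\nu\text{ with parent }b}S_\nu,\qquad G_b=(1+K_b\Sigma_b)^{-1}K_b.$$
Suppose that each child in $\nu$ satisfies $x_{b'}=-G_{b'}y_\nu/\sqrt{2k}$. The definition of $y_\nu$ then gives $y_\nu=S_\nu x_b/\sqrt{2k}$, where $b$ is the parent. Substituting this into $x_b=-K_bg_b$ gives the same relation one level higher. By induction,
$$x_o=-G_o\mathbf 1,\qquad x_{b'}=-\frac1{2k}G_{b'}S_\nu x_b.\tag{14}$$

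Fix $t$ and $d$, restrict all matrices to times at most $t+1$, and let $k\to\infty$. Every matrix that we invert is triangular with unit diagonal. All entries are therefore bounded uniformly in $k$, and each operation is polynomial. The terms in each average come from disjoint subtrees and are independent and identically distributed.

The law of large numbers and induction on the height show that $\Sigma_b\to\Sigma^{[i]}$ in probability for a block at height $i$. The matrices $S_\nu$ of its groups converge to $2(\Sigma^{[i]}-m)$. For $i\ge t+2$, these limits are the truncations of $\Sigma$ and $S$.

Level $n$ contains $(2k^2)^n$ blocks, and (14) gives each of them a factor $(2k)^{-n}$. For $n\le d-t-2$, the sum of $\mathbb E(x_b^{t+1}-x_b^t)^2$ over level $n$ thus converges to the $n$th term of (13). By (2), $\mathbb E\|x^{t+1}-x^t\|^2\le4A\rho^t/m^2$. Letting $d\to\infty$ proves (13).

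The same elimination applied to $\nabla F(x^*)=0$ gives $x_o^*=-\chi_d$, where
$$\chi_0=\frac1m,\qquad \chi_{i+1}=\Big(m+\frac1{2(1+\chi_i)}\Big)^{-1}.$$
By induction, $\chi_d\ge1/(2m)$. For $d\ge t+2$, (2) and (14) show that both $(\bar G\mathbf 1)(t)$ and $(\bar G\mathbf 1)(t+1)$ lie within $\sqrt{A\rho^t}/m$ of $\chi_d$. The two claims about $\bar G$ follow. ∎

### B.3 The loop gain

Let $G$ and $G'$ be independent copies of $G[\Sigma]$, with indicators $\xi$ and $\xi'$. For $t,j\ge0$ and $s=t+j+1$, define
$$\phi=(\xi^t-r)\prod_{t<i<s}(1-\xi^i),\qquad\phi'=(\xi'^{\,s}-r)\prod_{t<i<s}(1-\xi'^{\,i}),\qquad\Phi_{t,j}=\frac{\phi\,\phi'}{r(1-r)^{j+1}}.$$
These variables test whether one block moves at time $t$ and the next block observes at time $s$, with both idle in between. Put $\sigma_j=S_0+\dots+S_j$.

**Lemma 10.** The variables $\Phi_{t,j}$ are orthonormal, and
$$\mathbb E[\Phi_{t,j}\,G'SG]=\frac{(1-r)^{j+1}\sigma_j}{r}\,(\bar Ge_s)(e_t^\top\partial\bar G).\tag{15}$$

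*Proof.* Both $\phi$ and $\phi'$ have second moment $r(1-r)^{j+1}$. In a product of two tests with different $t$, the earlier factor $\xi^t-r$ is centered and independent of the rest. If $t$ agrees and $j$ differs, the same holds for the later factor $\xi'^{\,s}-r$. This proves orthonormality.

By (P1), rows $0,\dots,t$ of $\mathbb E[\phi G]$ vanish. When $\phi\ne0$, rows $t+1,\dots,s$ of $G$ coincide, and they differ from row $t$ only if $\xi^t=1$. Each of these rows of $\mathbb E[\phi G]$ therefore equals $(1-r)^{j+1}e_t^\top\partial\bar G$. It follows that rows $0,\dots,t$ of $S\,\mathbb E[\phi G]$ vanish, and that row $s$ equals $(1-r)^{j+1}\sigma_je_t^\top\partial\bar G$.

By (P2), the columns of $\mathbb E[\phi'G']$ strictly between $t$ and $s$ vanish because the block is idle at those times. The columns beyond $s$ vanish by independence. Column $s$ equals $(1-r)^{j+1}\bar Ge_s$. Only the index $s$ therefore contributes to the product $\mathbb E[\phi'G']\cdot S\,\mathbb E[\phi G]$, which gives (15). ∎

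Let $R=\bar GS\bar G$, and define
$$\psi_l=R_{l+1}-R_l,\qquad Z=\sum_{j\ge0}(1-r)^{2j+2}\sigma_j^2.$$
Since $\sigma_0=1$, we have $Z\ge1/4$. Since $\bar G\ne0$, the sequence $\psi$ is not identically zero.

**Proposition 11.** For every $\varrho\in(\rho,1)$,
$$Z\sum_{l\ge0}\varrho^{-l}\psi_l^2\le4r^2.\tag{16}$$

*Proof.* Let $Y_n(t)=(\partial\,G^{2n}S\cdots SG^0\mathbf 1)(t)$. For $i=1,\dots,n$, attach a test $\Phi_{t_i,j_i}$ to the pair $(G,G')=(G^{2i-2},G^{2i-1})$. The products of these tests are orthonormal. Put $t_{n+1}=t$ and $l_i=t_{i+1}-t_i-j_i-1$, and keep only the tuples in which every $l_i\ge0$. By independence and (15), the coefficient of $Y_n(t)$ on such a product is
$$\bar G_{t_1+1}\prod_{i=1}^n\frac{(1-r)^{j_i+1}\sigma_{j_i}}r\,\psi_{l_i}.$$
Apply Bessel's inequality, multiply by $4^{-n}\varrho^{-t}$, and sum over $n$ and $t$. Since $t\ge\sum_il_i$,
$$\sum_{t,n}4^{-n}\varrho^{-t}\,\mathbb EY_n(t)^2\ge\Big(\sum_t\bar G_{t+1}^2\Big)\sum_{n\ge0}\Big(\frac Z{4r^2}\sum_l\varrho^{-l}\psi_l^2\Big)^n.$$
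The left side is finite by (13), and the first factor on the right is positive. The geometric series must therefore converge. ∎

### B.4 Proof of Theorem 5

Let $P(\zeta)=\sum_l\psi_l\zeta^{l+1}=(1-\zeta)R(\zeta)$. As formal power series,
$$(1+\bar G)P=(1-\zeta)\bar G^2,\qquad SP=(1-\zeta)(1-S)^2.\tag{17}$$

We first show that $Z\ge1/(256r)$. For $r\ge1/16$ this follows from $Z\ge1/4$. Otherwise take $\zeta=1-16r$, so that $0<\zeta\le(1-r)^2$. By (16), $Z$ is finite. Apply Cauchy–Schwarz to $S(\zeta)=(1-\zeta)\sum_j\sigma_j\zeta^j$ and to $P(\zeta)$. Both series converge absolutely, and
$$S(\zeta)^2\le\frac{Z(1-\zeta)}{(1-r)^2}\le64rZ,\qquad P(\zeta)^2\le\frac{4r^2}{Z(1-\zeta)}=\frac r{4Z}.$$
Thus $|S(\zeta)P(\zeta)|\le4r$, and the second identity in (17) gives $(1-S(\zeta))^2\le1/4$. Hence $1/4\le S(\zeta)^2\le64rZ$, as claimed.

By Lemma 9 and (16), $\bar G$ and $P$ converge on a disc of radius greater than one. The first identity in (17) gives $P(1)=0$. Differentiating that identity at $\zeta=1$ and using $\bar G(1)\ge1/(2m)\ge1$ gives
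$$|P'(1)|=\frac{\bar G(1)^2}{1+\bar G(1)}\ge\frac1{4m}.$$
On the other hand, $P'(1)=\sum_l(l+1)\psi_l$ and $\sum_l(l+1)^2\varrho^l\le2/(1-\varrho)^3$. Cauchy–Schwarz and (16) yield
$$\frac1{16m^2}\le\frac2{(1-\varrho)^3}\cdot\frac{4r^2}Z\le\frac{2048\,r^3}{(1-\varrho)^3}.$$
Therefore $1-\varrho\le32rm^{2/3}$. Finally, use $m\le3.5/\kappa$ and let $\varrho\downarrow\rho$. ∎

## Appendix C. Proof of Theorem 6

Let $a=(M+m)/2$ and $d=(M-m)/2$, so that $d\ge3M/7$. Take $x^0=0$ and
$$F(x)=x_1+\frac a2\|x\|^2-d\,x_1x_2.$$
Only blocks 1 and 2 ever move. The minimizer has $x_2^*=-d/(mM)$ and $\|x^*\|^2\le3(x_2^*)^2$.

*State equation.* Let the state $s=(s_1,s_2)$ list the gradients seen by the two blocks, most recent first and padded with zeros. Then $x_2=\ell(s)$ for a linear functional $\ell$. Let $U_b(s)$ be the change of state that occurs if block $b$ is selected. We have $U_1(s)+U_2(s)=\mathcal Gs+\iota$, where $\mathcal G$ is linear and $\iota$ is the state with a single entry 1 at the head of $s_1$. With $\mathcal T=1+r\mathcal G$,
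$$s^{t+1}=\mathcal Ts^t+r\iota+\sum_{b=1,2}(\xi_b^t-r)U_b(s^t).\tag{18}$$
Put $\varphi_j=\ell\circ\mathcal G\mathcal T^j$, $\psi_j=\varphi_j(\iota)$ and $\mu_t=\mathbb Ex_2^t$. Taking means in (18) gives
$$\mu_0=\mu_1=0,\qquad\mu_{t+2}-2\mu_{t+1}+\mu_t=r^2\psi_t.\tag{19}$$

*Loop gain.* Let $u^t=\ell(U_2(s^t))=\ell(\mathcal Gs^t)$, so that $x_2^{t+1}-x_2^t=\xi_2^tu^t$. The indicators $\xi_1^t$ and $\xi_2^t$ have correlation $-1/(B-1)$. Hence $\operatorname{Var}(\alpha_1\xi_1^t+\alpha_2\xi_2^t)\ge\frac38r\alpha_1^2$ for all real $\alpha_1,\alpha_2$. Unrolling (18) and using the orthogonality of martingale differences gives
$$\mathbb E(u^t)^2\ge\frac{3r}8\sum_{k<t}\mathbb E\big[\varphi_{t-1-k}(U_1(s^k))^2\big].$$

Let $n=\lceil1/(4r)\rceil$ and $k\ge n$, and condition on $\mathcal F^{k-n}$. In one iteration, both blocks are idle with probability at least $\max\{1/6,1-2r\}$. Block 2 is selected without block 1 with probability at least $r/2$. Consider two events for the next $n$ iterations: neither block is selected, or block 2 is selected once and block 1 never. Each has probability at least $1/16$.

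The values of $U_1(s^k)$ on these two events differ by $d\,u^{k-n}\iota$. Consequently,
$$\mathbb E[\varphi_j(U_1(s^k))^2]\ge\tfrac1{32}d^2\psi_j^2\,\mathbb E(u^{k-n})^2.$$
With $K_0=3rd^2/256$ we obtain
$$\mathbb E(u^t)^2\ge K_0\sum_{i+j=t-1-n}\psi_j^2\,\mathbb E(u^i)^2.$$
Multiply by $\varrho^{-t}$ and sum. Whenever $\sum_t\varrho^{-t}\mathbb E(u^t)^2$ is finite,
$$K_0\,\varrho^{-n-1}\sum_j\varrho^{-j}\psi_j^2\le1.\tag{20}$$
If that sum is zero, then $\psi=0$ by (19), so (20) still holds.

*Part 1.* Inequality (20) holds for $\varrho\in(\rho,1)$. Summing (19) twice gives $x_2^*=-r^2\sum_j(j+1)\psi_j$. By Cauchy–Schwarz,
$$\frac{d^2}{m^2M^2}\le\frac{2r^4}{K_0(1-\varrho)^3}.$$
Thus $1-\varrho\le18r\kappa^{-2/3}$, and we let $\varrho\downarrow\rho$.

*Part 2.* Inequality (20) holds for every $\varrho>1$, so $\sum_j\psi_j^2\le1/K_0$. By (19), $\mu_t=r^2\sum_{j\le t-2}(t-1-j)\psi_j$, and hence $\mu_t^2\le r^4t^3/(3K_0)$. For $t\le\kappa^{2/3}/(15r)$ this is at most $(x_2^*)^2/4$. Then
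$$\mathbb E\|x^t-x^*\|^2\ge(\mu_t-x_2^*)^2\ge\|x^*\|^2/12.\qquad∎$$

## Appendix D. Proof of Theorem 7

*Parameters.* Take $\lambda=m(\Lambda/m)^{4/7}$. The function $F+\frac\lambda2\|\cdot-y\|^2$ satisfies Assumptions 1 and 2 with constants $(\lambda,2M,2\Lambda)$ in place of $(m,M,\Lambda)$. Denote its minimizer by $p(y)$. Use $\gamma=1/(4\Lambda)$, and use (3) with $\lambda$ in place of $m$. Both $1/\beta$ and $1/s$ are then of order $(\Lambda/m)^{2/7}$. Set
$$J=\Big\lceil\frac2s\log\frac4{s^2\epsilon\delta}\Big\rceil,\qquad n=\Big\lceil\frac{C_0}r\Big(\frac\Lambda m\Big)^{2/7}\mathcal L^2\Big\rceil,$$
where $C_0$ is a sufficiently large universal constant. The total $5Jn$ has the claimed order.

*The counters.* Let $N_b^t$ be the counter of block $b$. By the maximal form of Bernstein's inequality, the event
$$|N_b^t-rt|<rn\quad\text{for all }b\text{ and all }t\le5Jn$$
has probability at least $1-2B\exp(-rn/(11J))\ge1-\delta/2$. On this event each block adopts $y_b^k$ at a time in $[5kn,(5k+2)n]$, and records $u_b^{k+1}$ at a time in $[(5k+3)n,(5k+5)n]$.

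We analyze the auxiliary process in which these stopping times are clipped to the stated intervals. It agrees with Algorithm 2 on the event above, so no conditioning on that event is needed. In the auxiliary process, $y^k$ is $\mathcal F^{5kn}$-measurable.

*One phase.* Write $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $\varepsilon^k=u^{k+1}-p(y^k)$. Let $z_k$ be the value of $|(x^t-p(y^k),\,v^t/\beta)|$ at $t=5(k+1)n$. Put $y^{-1}=y^0$ and $z_{-1}=\|x^0-p(x^0)\|$. Since $p$ is nonexpansive, the same quantity at $t=5kn$ is at most $z_{k-1}+|y^k-y^{k-1}|$.

During the first $2n$ iterations of phase $k$, the process is Algorithm 1 for the center $y^k$, with bias at most $D=\lambda\|y^k-y^{k-1}\|$. During the remaining $3n$ iterations there is no bias. Apply Theorem 4 conditionally to both periods. Bound $\|\varepsilon^k\|^2$ by the sum of $\|x^t-p(y^k)\|^2$ over the recording interval. This gives
$$\max\{z_k,|\varepsilon^k|\}\le\omega\big(z_{k-1}+|y^k-y^{k-1}|\big),\qquad\omega^2=\frac{C\kappa^2}{r\beta}e^{-r\beta n/8}.\tag{21}$$
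For $C_0$ large enough, $\omega\le s^2/20$.

*The outer iteration.* The Moreau envelope $F_\lambda(y)=\min_x\{F(x)+\frac\lambda2\|x-y\|^2\}$ is $\lambda$-smooth and $s^2\lambda$-strongly convex. Its minimizer is $x^*$, and $p(y)=y-\nabla F_\lambda(y)/\lambda$. Put $u^{-1}=u^0$ and $w^k=u^{k-1}+(u^k-u^{k-1})/s$, so that $y^k=(u^k+sw^k)/(1+s)$. Define
$$H_k=\frac{F_\lambda(u^k)-F_\lambda(x^*)}\lambda+\frac{s^2}2\|w^k-x^*\|^2.$$
We use the standard potential inequality for Nesterov's method with constant momentum (d'Aspremont et al., 2021, Section 4.5.3): from any pair $(u^k,w^k)$, the exact step $u^{k+1}=p(y^k)$ gives $H_{k+1}\le(1-s)H_k$.

The square root of each of the two terms of $H_{k+1}$ is $2^{-1/2}$-Lipschitz in $u^{k+1}$, so $\sqrt{H_{k+1}}$ is 1-Lipschitz in $u^{k+1}$. With $h_k=(\mathbb EH_k)^{1/2}$, this and strong convexity give
$$h_{k+1}\le(1-s/2)h_k+|\varepsilon^k|,\qquad \max\{|u^k-x^*|,\,|y^k-x^*|\}\le\sqrt2\,h_k/s.\tag{22}$$

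Let $q=1-s/4$. We claim that $h_k\le h_0q^k$ and $z_{k-1}\le\sqrt2\,h_0q^k/s$. For $k=0$ this follows from $\|x^0-p(x^0)\|\le\|x^0-x^*\|$. If the claim holds up to $k$, then (22) gives
$$z_{k-1}+|y^k-y^{k-1}|\le5h_0q^k/s.$$
By (21), both $z_k$ and $|\varepsilon^k|$ are then at most $sh_0q^k/4$. Together with (22), this proves the claim for $k+1$.

Since $h_0\le\|x^0-x^*\|$, we conclude that
$$\mathbb E\|u^J-x^*\|^2\le\frac2{s^2}e^{-sJ/2}\|x^0-x^*\|^2\le\frac{\epsilon\delta}2\|x^0-x^*\|^2.$$
Markov's inequality and the bound on the counters complete the proof. ∎
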